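\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\begin{frontmatter}

\title{Multicolor Smoothers on Semi-structured Tetrahedral Meshes Can Require Six Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper the number of colors needed by point-wise multicolor smoothers on
regularly refined tetrahedral meshes is studied, where points joined by a mesh edge
must receive different colors. Four colors suffice inside each tetrahedron of the
input mesh. It is shown that five are not always enough for the whole grid. A mesh of
24 tetrahedra needs at least six colors on all sufficiently fine levels of Bey's
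refinement, however the vertices of its tetrahedra are numbered. The proof rests on a
rigidity property: an interface at which two numberings are incompatible forces every
five-coloring to be affine modulo five in the bulk of an adjacent tetrahedron. For
numberings that are compatible at all interfaces, six is the exact worst case. Six
colors then suffice from the third refinement on, two of them being used on a vanishing
fraction of the points, and a mesh of 29 tetrahedra needs at least six after every
refinement. Whether six colors suffice without compatibility is left open.
\end{abstract}

\end{frontmatter}

\section{Introduction and terminology}\label{sec:intro}

Multicolor relaxations are among the standard smoothers of parallel multigrid methods
\cite{TOS}. If no two coupled unknowns have the same color, all unknowns of one color
can be updated at once, and a pass through the colors is a true Gauss--Seidel or SOR
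sweep. The number of colors is the number of sequential stages of this sweep.

Hierarchical Hybrid Grids \cite{HHG} are obtained by applying Bey's refinement
\cite{Bey} repeatedly to an unstructured input mesh, whose simplices are called macro
vertices, edges, faces and tetrahedra. Gmeiner, Gradl, Gaspar and R\"ude \cite{GGGR}
analyzed a four-color smoother for the 15-point stencil that arises inside a macro
tetrahedron. On composed domains they relax the interface points in separate steps, and
they report that these points limit the usable over-relaxation. Later smoothers for such
grids also work on one macro simplex at a time \cite{DWW}. Our aim is to find out how
many colors are needed to extend the four-color smoother across the interfaces.

Bey's refinement depends on a numbering $0,1,2,3$ of the vertices of each macro
tetrahedron, because it inserts a diagonal between the midpoints of the edges $02$ and
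$13$. We call these two edges \emph{marked}. A \emph{marking} is a choice of one of the
three pairs of opposite edges in every macro tetrahedron. Each face of a tetrahedron
contains exactly one of its marked edges. An interior macro face is \emph{matched} if
its two tetrahedra mark the same edge of it, and \emph{mismatched} otherwise. The marking
is \emph{compatible} if all interior faces are matched. We write $G_n$ for the graph of
vertices and edges after $\ell$ refinements, where $n=2^\ell$, and $\chi(G_n)$ for its
chromatic number. As in \cite{GGGR}, every edge counts as a coupling, so stencil entries
that vanish for special shapes are not exploited.

It is classical that an interior edge surrounded by an odd number of tetrahedra excludes
four colors, and such an edge survives refinement. The theory of this parity obstruction
is developed in \cite{Fisk77,Joswig,Izm}. Planken \cite{Planken} characterized the
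five-colorable triangulations of the three-sphere by the existence of a certain
subdivision. Unrefined triangulations can need arbitrarily many colors, see
\cite{Planken}, and examples with six colors are discussed in \cite{Knill21}. Refinement
often removes such obstructions. Sufficiently fine uniform refinements of a triangulated
orientable surface are five-colorable by a theorem of Thomassen \cite{Thomassen}. In three
dimensions a barycentric subdivision needs four colors, and Knill \cite{Knill25} gives
the bound five for a variant of it. For Bey's refinement on fine levels we know of no
earlier lower bound above five. We prove that five colors can fail even if the marking is
chosen freely.

\begin{theorem}\label{thm:all}
There are a mesh of a convex polyhedron with 24 tetrahedra and a number $n_0$ such that
$\chi(G_n)\ge 6$ for every marking and every $n\ge n_0$. For a suitable marking equality
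holds.
\end{theorem}

For compatible markings the worst case is determined exactly.

\begin{theorem}\label{thm:upper}
For every mesh with a compatible marking and every $n\ge 8$ we have $\chi(G_n)\le 6$. Two
of the six colors are used on only $O(n^2)$ points per macro tetrahedron, with an absolute
constant.
\end{theorem}

\begin{theorem}\label{thm:comp}
There is a mesh of a tetrahedron with 29 tetrahedra and a compatible marking such that
$\chi(G_n)\ge 6$ for every $n\ge 2$.
\end{theorem}

The paper proceeds as follows. Section~\ref{sec:def} describes the grids in barycentric
coordinates. In Section~\ref{sec:six} the six-color pattern of Theorem~\ref{thm:upper} is
constructed with the help of the four-color theorem for planar graphs \cite{AH}.
Section~\ref{sec:five} is devoted to the rigidity of five-colorings at mismatched faces.
Finally, the two meshes are presented in Section~\ref{sec:ex}.

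\section{Colorings of semi-structured grids}\label{sec:def}

\subsection{General definitions}

Let $\M$ be a conforming tetrahedral mesh of a bounded, connected, polyhedral Lipschitz
domain $\Omega\subset\R^3$. The \emph{link} of a macro vertex or edge is formed by the
opposite faces or edges of the tetrahedra containing it. The graph of a vertex link is
planar, and an edge link is a path or a cycle. In particular, the tetrahedra around an
edge are connected through faces. Hence a marking is compatible if and only if every macro
edge is marked in all or in none of its tetrahedra.

A grid point is a vector $k=(k_v)$ of nonnegative integers with sum $n$, indexed by the
macro vertices, whose support spans a simplex of $\M$. Let $e_v$ denote the unit vectors.
Two points of a macro tetrahedron with marked edges $aa'$ and $bb'$ are adjacent if and only
if their difference is
\begin{equation}\label{moves}
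e_u-e_v\quad(u\ne v)\qquad\text{or}\qquad \pm(e_a+e_{a'}-e_b-e_{b'}).
\end{equation}
In the coordinates $(k_1+k_2+k_3,\,k_2+k_3,\,k_3)$ these are the fourteen off-center
positions of the stencil in \cite{GGGR}, and the four-color pattern of that paper is
\begin{equation}\label{four}
k_1+2k_2+3k_3 \pmod 4 .
\end{equation}
All colorings are proper, that is, adjacent points have different colors.

Let $F=uvw$ be a face of a macro tetrahedron with opposite vertex $z$ and marked edges $uv$
and $wz$. Each \emph{layer} $k_z=\mathrm{const}$ is a piece of a triangular lattice. By
(\ref{moves}), a point with $k_u,k_v,k_w\ge1$ has exactly four neighbors in an adjacent
layer, namely
\begin{equation}\label{rhombus}
k\pm(e_u-e_z),\quad k\pm(e_v-e_z),\quad k\pm(e_w-e_z),\quad k\pm(e_u+e_v-e_w-e_z),
\end{equation}
with a common sign. They form a rhombus of two lattice triangles whose common edge is
parallel to the marked edge $uv$.

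\subsection{Linear colorings}

The pattern (\ref{four}) generalizes to any number of colors.

\begin{lemma}\label{lem:linear}
If the vertices of $\M$ can be colored with $q$ colors, then there is a marking with
$\chi(G_n)\le q$ for all $n$.
\end{lemma}

\begin{proof}
Let $c_v\in\Z_q$ be the color of $v$, and give $k$ the color $\sum_v c_vk_v$. By
(\ref{moves}) it is enough to mark each tetrahedron so that $c_a+c_{a'}\ne c_b+c_{b'}$. If
equality held for all three choices, subtraction would give $2(c_1-c_2)=2(c_1-c_3)=0$.
Since $\Z_q$ has at most one element of order two, this would imply $c_2=c_3$.
\end{proof}

\section{Six color pattern relaxation}\label{sec:six}

In this section we prove Theorem~\ref{thm:upper}. The marking is compatible and $n\ge8$.

\subsection{Even and odd points}

For a point $k$ in a macro tetrahedron with marked edges $aa'$ and $bb'$, put
\[
\alpha=k_a+k_{a'},\qquad \beta=k_b+k_{b'}=n-\alpha .
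\]
A prime always denotes the other end of the marked edge. By compatibility, two vertices in
the support of $k$ are joined by a marked edge in all tetrahedra containing $k$ or in none.
Therefore, if $k_v>0$, the number $k_{v'}$ does not depend on the tetrahedron, and neither
does the unordered pair $\{\alpha,\beta\}$. We call $k$ \emph{even} or \emph{odd} according
to the common parity of $\alpha$ and $\beta$. Adjacent points of the same parity differ, up
to sign, by
\begin{equation}\label{three}
e_a-e_{a'},\qquad e_b-e_{b'},\qquad\text{or}\qquad e_a+e_{a'}-e_b-e_{b'} .
\end{equation}

The even points receive the two colors $k_a+k_b+\beta/2 \bmod 2$. This expression is
independent of the naming of the vertices, because $k_a\equiv k_{a'}$, $k_b\equiv k_{b'}$
and $\alpha/2\equiv\beta/2$ modulo 2. It changes under each of the steps (\ref{three}).

The odd points will receive four further colors $(s,t)\in\Z_2^2$. It suffices to choose $s$
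so that the graph $H$ of those edges between odd points along which $s$ does not change is
bipartite. Then $t$ can be any two-coloring of $H$.

\subsection{Definition of the first component}

For every macro vertex $a$, color its link with the four elements of $\Z_2^2$, and let
$\sigma_a$ be the first component of the color. Each of the sets $\{\sigma_a=0\}$ and
$\{\sigma_a=1\}$ then induces a bipartite graph. For every marked edge $aa'$, fix one of its
endpoints, denoted by $m$, and a $\Z_2$-valued function $\tau_{aa'}=\tau_{a'a}$ on the
vertices of its link. If the link is an odd cycle, we choose $\tau_{aa'}$ so that it changes
along all edges but one. Otherwise it is arbitrary.

Let $k$ be odd. Since $n/2$ is even, we can name the vertices so that
\[
\alpha>\beta,\qquad k_a>k_{a'},\qquad k_b>k_{b'} .
\]
The vertices $a$ and $b$ are determined by $k$, and $\alpha\ge5$. We define, modulo 2,
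\begin{equation}\label{defs}
s(k)=k_{b'}+\frac{\beta-1}{2}+
\begin{cases}
k_{a'}+\sigma_a(b), & k_a-k_{a'}\ge5,\\
k_m+\tau_{aa'}(b), & k_a-k_{a'}\le3 .
\end{cases}
\end{equation}
In the second case $k_{a'}\ge1$, so the edge $aa'$ is determined by $k$ as well.

For fixed names, both expressions in (\ref{defs}) change under each step (\ref{three}), and
the second is symmetric in $a$ and $a'$. Hence every edge of $H$ is of one of three kinds:
\begin{itemize}
\item[(X)] a step along $aa'$ that changes $k_a-k_{a'}$ between $3$ and $5$;
\item[(Y)] a step along $bb'$ that changes $k_b-k_{b'}$ between $1$ and $-1$;
\item[(Z)] a diagonal step that changes $\alpha-\beta$ between $2$ and $-2$.
\end{itemize}
In all three cases $\min(\alpha,\beta)$ is preserved. This number is therefore constant on
each connected component $C$ of $H$.

\subsection{The components are bipartite}

Suppose first that $\min(\alpha,\beta)\ge3$ on $C$. Take the vertices $a,b$ belonging to one
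point of $C$ and keep them fixed. We claim that $k_a,k_b>0$ on all of $C$. Let $v\in\{a,b\}$
and follow a path in $H$ from that point. As long as $k_v>0$, the next edge lies in a
tetrahedron containing $v$. Along this edge the difference $k_v-k_{v'}$ either stays fixed
or moves within one of the disjoint sets $\{-5,-3\}$, $\{-1,1\}$, $\{3,5\}$. It is positive
at the start, so it remains at least $-1$. Together with $k_v+k_{v'}\ge3$ this gives
$k_v\ge1$ at the next point, which proves the claim. Consequently
\[
k_a+k_b+\frac{k_b+k_{b'}-1}{2}\pmod 2
\]
is well defined on $C$. It changes along every edge, so $C$ is bipartite.

Suppose now that $\beta=1$ on $C$. Edges of kind (Z) do not occur, since $n\ge8$. The points
with $\beta=1$ have the form $k_ae_a+k_{a'}e_{a'}+e_b$. We collect those with the same part
$k_ae_a+k_{a'}e_{a'}$ into a \emph{ring}. A ring with $k_{a'}=0$ is a copy of a subgraph of
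the link of $a$. Every other ring is a copy of the link of $aa'$. On a ring, $s$ equals
$\sigma_a$ or $\tau_{aa'}$ up to an additive constant. Edges of kind (Y) stay in a ring.
Edges of kind (X) join corresponding points of the two rings with $k_a-k_{a'}=3$ and $5$.
Both of these rings have $k_{a'}>0$, because $\alpha=n-1\ge7$.

If $C$ meets a ring with $k_{a'}=0$, it is contained in that ring and is bipartite by the
choice of $\sigma_a$. Otherwise $C$ is a subgraph of the Cartesian product of the link of
$aa'$ with a single edge. This product is bipartite unless the link is an odd cycle. On an
odd cycle $\sigma_a$ is not constant, so it changes along at least two edges. Along one of
them $\tau_{aa'}$ changes as well. No copy of this edge belongs to $C$. Thus $C$ lies in the
product of a path with an edge and is again bipartite.

We choose $t=0$ on the isolated points of $H$. Then $t=1$ occurs only at endpoints of edges
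of kinds (X), (Y) and (Z). These lie on a bounded number of lattice planes in each macro
tetrahedron, and Theorem~\ref{thm:upper} is proved. \qed

\medskip
Between these planes the coloring is the pattern (\ref{four}), up to an interchange of the
colors 1 and 3. The smoother thus keeps the local form studied in \cite{GGGR} at all but a
fraction $O(1/n)$ of the points.

\section{Five-color analysis}\label{sec:five}

Throughout this section $f$ is a five-coloring of the grid points that do not lie on
$\partial\Omega$. We say that $f$ is \emph{affine} on a set of points in a macro simplex if,
for some identification of the colors with $\Z_5$, it has the form
\[
f(k)=c+\sum_v c_vk_v
\]
on this set. The \emph{slope} along a directed macro edge $uv$ is the permutation of the
colors given by adding $c_v-c_u$. If the set contains six consecutive points in the
direction $e_v-e_u$, the slope is a 5-cycle that is independent of the identification.

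Among three distinct elements of $\Z_5$, exactly one is the mean of the other two. Given the
slopes on a macro face $uvw$, we call $uv$ its \emph{fold edge} if $c_u+c_v=2c_w$. By
(\ref{rhombus}), a rhombus carries three colors if its inner edge is parallel to the fold
edge, and four colors otherwise.

\subsection{Two adjacent layers}

Let $x$ be a point of a layer, far from the boundary of the layer. Write its neighbors in
the layer in cyclic order, with indices modulo 6, as
\[
p_0,\dots,p_5=x+\xi,\;\; x+\xi+\eta,\;\; x+\eta,\;\; x-\xi,\;\; x-\xi-\eta,\;\; x-\eta .
\]
The edge $xp_i$ is \emph{spoke} $i$, and the spokes $i$ and $i+3$ form \emph{axis} $i$. A
lattice edge is a \emph{fold} if the two vertices opposite to it have the same color. Thus
spoke $i$ is a fold if $f(p_{i-1})=f(p_{i+1})$. Axis $i$ is \emph{closed} if
$f(p_i)=f(p_{i+3})$.

\begin{lemma}\label{lem:hex}
Suppose that the layer has an adjacent layer whose rhombi have their inner edges parallel to
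axis $j$. Then at least one of the following holds at $x$.
\begin{itemize}
\item[(A)] Spoke $j$ or spoke $j+3$ is the only fold among the three spokes of its parity.
\item[(B)] One of the two other axes contains no fold, and the remaining one is not closed.
\end{itemize}
\end{lemma}

\begin{proof}
Let $j=0$. Let $q,q',y,y'$ be the points of the adjacent layer whose rhombi have the inner
edges $xp_0$, $xp_3$, $p_1p_2$, $p_4p_5$. All four are adjacent to $x$. Moreover $q$ is
adjacent to $p_5,p_0,p_1,q'$, and $q'$ is adjacent to $p_2,p_3,p_4$. The point $y$ has the
neighbors $x,p_1,p_2,q,q'$, and two of them must have the same color. Hence $f(q)=f(p_2)$ or
$f(q')=f(p_1)$. In the same way $y'$ gives $f(q)=f(p_4)$ or $f(q')=f(p_5)$.

If $f(q)=f(p_2)=f(p_4)$, this color differs from $f(p_0)$, so spoke 3 is the only odd fold.
If $f(q')=f(p_1)=f(p_5)$, then likewise spoke 0 is the only even fold. If $f(q)=f(p_2)$ and
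$f(q')=f(p_5)$, then $f(p_2)\ne f(p_0)$, $f(p_5)\ne f(p_3)$ and $f(p_2)\ne f(p_5)$. So axis 1
contains no fold and axis 2 is not closed. The last combination gives the same with the axes
1 and 2 interchanged.
\end{proof}

\subsection{Mismatched faces}

\begin{proposition}\label{prop:face}
There is an absolute constant $r$ such that, on every mismatched macro face, $f$ is affine on
the points whose three coordinates are at least $r$.
\end{proposition}

\begin{proof}
Choose $\xi$ and $\eta$ parallel to the edges marked by the two tetrahedra $K$ and $K'$,
respectively. Lemma~\ref{lem:hex} then applies in the face with $j=0$ and with $j=2$. Each of
the first three steps below uses only points within a bounded distance of the point
considered, and this determines $r$.

\emph{Step 1: three types of points.} Two folds of the same parity at $x$ force the third.
Suppose that all odd spokes are folds. Then every axis contains a fold and (B) fails.
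Condition (A) requires the only even fold to be spoke 0 for $j=0$ and spoke 2 for $j=2$, a
contradiction. The even spokes are treated in the same way. So there is at most one fold of
each parity, and no color occurs three times among the $p_i$. As the $p_i$ use at most four
colors, they contain at least two disjoint pairs of equal color. Each such pair gives a fold
or a closed axis.

Let spoke $i$ be a fold. By disjointness only axis $i$ can be closed. If it is closed, the only
other possible fold is spoke $i+3$. Then (A) and (B) fail for both axes other than axis $i$,
one of which is 0 or 2. So no axis is closed, and there are exactly two folds, either opposite
or consecutive. If they are consecutive, they occupy two axes, and (A) and (B) fail for the
third. The third axis is therefore axis 1.

If there is no fold, at least two axes are closed. Condition (B) for $j=0$ and for $j=2$ then
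shows that axis 1 is not closed. Every point is thus of one of the following types:
\begin{itemize}
\item \emph{straight}: the folds are two opposite spokes, and no axis is closed;
\item \emph{bent}: the folds are $\{2,3\}$ or $\{5,0\}$, and no axis is closed;
\item \emph{empty}: there is no fold, and exactly the axes 0 and 2 are closed.
\end{itemize}

\emph{Step 2: there are no bent points.} Consider a lattice triangle without a fold. The outer
vertices of its three neighboring triangles avoid its three colors, so two of them have the
same color. Any two of these vertices are the ends of an axis through a corner of the triangle,
parallel to the opposite side. Since axis 1 is never closed, exactly one of the other two pairs
has equal colors. We obtain the following rule.
\begin{itemize}
\item[(T)] In a triangle without a fold, exactly one endpoint of the side parallel to
$\xi+\eta$ is empty.
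\end{itemize}
Let $y$ have the folds $\{2,3\}$. Then spoke 0 is a fold at $y-\xi$, so spokes 1 and 2 are not
folds there. Spoke 5 is a fold at $y+\eta$, so spoke 3 is not a fold there. The triangle with
corners $y-\xi$, $y-\xi+\eta$, $y+\eta$ has no fold, and neither $y-\xi$ nor $y+\eta$ is empty.
This contradicts (T). The case $\{5,0\}$ follows by point reflection. In particular, every
fold continues along a straight line.

\emph{Step 3: there are no empty points.} Let $x$ be empty. If $x+\xi+\eta$ were also empty, the
triangle with third corner $x+\xi$ would contradict (T). So $x+\xi+\eta$ is straight. Its
folds are parallel to $\xi$ or to $\eta$, since $x$ has no fold. After interchanging $K$ and
$K'$ if necessary, we may assume that they are parallel to $\xi$.

Call $x+i\eta+\Z\xi$ row $i$, and consider a bounded neighborhood of $x$. Row 1 consists of
folds. All points of row 0 are empty, because a fold along this row would continue to $x$, and
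a fold in another direction would give a point of row 1 a third fold. Axis 0 is therefore
closed along row 0, so this row alternates between two colors. The folds of row 1 copy these
two colors to row 2.

A rhombus with inner edge parallel to $\eta$ contains two consecutive points from each of two
consecutive rows. Every such rhombus between the rows $-1$ and $2$ thus contains both colors.
It follows that three consecutive rows of the first layer of $K'$ use only the other three
colors. At a point of the middle one of these rows, all six spokes are then folds. This
contradicts Lemma~\ref{lem:hex}, applied to the first and second layers of $K'$.

\emph{Step 4: the coloring is affine.} All points are now straight. Adjacent points have the
same fold direction, since otherwise one of them or a common neighbor would have folds on two
axes. So the folds are exactly the edges of one direction. Let $h$ be an integer-valued affine
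function that changes by $\pm2$ in this direction and by $\pm1$ in the other two. Consecutive
points on a level line of $h$ lie opposite to a fold, so $f$ depends only on $h$. At a straight
point the neighbors carry four different colors. Hence any five consecutive values of $h$ have
different colors, and $f=h\bmod 5$ for a suitable identification.
\end{proof}

\subsection{Propagation into the macro tetrahedra}

Fix a marking, and suppose that five-colorings $f=f_n$ are given for infinitely many $n$. We
call an interior macro face or a macro tetrahedron \emph{affine} if there is an $r$, independent
of $n$, such that $f_n$ is affine on those of its points whose three or four coordinates are at
least $r$. By passing to subsequences finitely often, we may assume that the slopes of all affine
simplices are independent of $n$.

\begin{lemma}\label{lem:prop}
Let $F$ be an interior macro face and $K$ a macro tetrahedron containing it.
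\begin{itemize}
\item[(a)] All affine macro simplices containing $F$ have the same slopes along the edges of $F$.
\item[(b)] If $K$ is affine and the fold edge of $F$ is not marked in $K$, then $F$ is affine.
\item[(c)] If $F$ is affine and its fold edge is not marked in $K$, then $K$ is affine.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By a patch we mean the points of a layer within a disc that is far from the boundary of the
layer and whose radius, in lattice steps, tends to infinity with $n$. We show that if $f$ is
affine on a patch, it is affine with the same slopes on a patch of either adjacent layer. The
statement follows by applying this a bounded number of times, crossing $F$ if necessary.

Identify the colors so that $f=h\bmod5$ on the patch, with $h$ as in Step 4. The first three
neighbors (\ref{rhombus}) of a point $y$ over the patch form a triangle that moves with $y$. We
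can therefore define $h$ on the adjacent layer, with the same increments, so that this triangle
has the colors $h(y)-1$, $h(y)$, $h(y)+1$. Then
\[
f(y)=h(y)+2+\varepsilon(y),\qquad \varepsilon(y)\in\{0,1\}.
\]
There are two edge directions $d_1,d_2$ in which $h$ increases by one. Along them $\varepsilon$
cannot decrease, as this would give two adjacent points the same color. Let $y_0$ lie over the
center of the patch. If $\varepsilon(y_0)=1$, then $\varepsilon=1$ on the sector at $y_0$ spanned
by $d_1,d_2$. If $\varepsilon(y_0)=0$, then $\varepsilon=0$ on the opposite sector. Either sector
contains a patch.

(b) Extend the affine formula to all of $K$. The extension is a coloring, since all steps
(\ref{moves}) occur in the region where the formula holds. Every rhombus (\ref{rhombus}) in this
region carries four colors, so the color of the point over it is forced and agrees with the
formula. We can thus pass from layer to layer towards $F$. Each of the boundedly many passages
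raises the required lower bound on the three coordinates of $F$ by at most one.

(c) Write $F=P_0P_1P_3$, where $P_0P_1$ is the fold edge and $P_1P_3$ is marked in $K$. The fourth
vertex is $P_2$, and $P_0P_2$ is the other marked edge. Identify the colors so that
$(c_0,c_1,c_3)=(0,1,3)$, and put $c_2=2$. Restrict to the points with $k_0,k_1,k_3\ge r$ and
subtract $r$ from these three coordinates. The formula $f(k)=c+k_1+2k_2+3k_3$ then holds on the
whole layer $k_2=0$. We prove it layer by layer for all points other than the apex, where
$k_0=k_1=k_3=0$.

A point with $k_2\ge1$ has the neighbors $k-e_2+e_i$, $i=0,1,3$, in the previous layer. Their colors
differ from the claimed color of $k$ by $-2$, $-1$ and $+1$. It remains to find an already treated
neighbor with difference $+2$. We go through the layer in the following order and use the indicated
neighbor:
\[
\begin{array}{ll}
k_0\ge1: & k-e_0-e_2+e_1+e_3,\\
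k_0=0,\ k_3\ge1: & k-e_3+e_0,\\
k_0=k_3=0,\ k_1\ge1: & k-e_1+e_3 .
\end{array}
\]
In each case four colors are excluded, and the remaining one is the claimed color.
\end{proof}

\begin{corollary}\label{cor:rules}
Let the macro tetrahedra $K$ and $K'$ share the face $F$.
\begin{itemize}
\item[(i)] If neither of them is affine, then $F$ is matched.
\item[(ii)] If $K$ is affine and $K'$ is not, then the fold edge of $F$, taken with the slopes of
$K$, is marked in $K'$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) A mismatched face is affine by Proposition~\ref{prop:face}. Its fold edge is unmarked on at least
one side, and that side is affine by Lemma~\ref{lem:prop}(c).

(ii) Suppose that the fold edge is not marked in $K'$. Then $F$ is affine, by
Proposition~\ref{prop:face} if it is mismatched and by Lemma~\ref{lem:prop}(b) if it is matched. By
part (a) it has the slopes of $K$. Now part (c) shows that $K'$ is affine, a contradiction.
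\end{proof}

An affine tetrahedron uses each of the five colors on asymptotically one fifth of its points. By (i),
a single mismatched face therefore makes it impossible, on fine levels, to keep the pattern
(\ref{four}) in the bulk of the macro tetrahedra and to repair the interfaces with one extra color.

\section{Meshes that require six colors}\label{sec:ex}

\subsection{Arbitrary markings}

The Alfeld split \cite{Alfeld} of a mesh divides every tetrahedron into four by joining its vertices to
its barycenter. For such meshes five-colorability on fine levels can be decided on the input mesh.

\begin{theorem}\label{thm:split}
Let $\N$ be a mesh of a simply connected domain, and let $\M$ be its Alfeld split. If the vertices of
$\N$ are five-colorable, then for some marking of $\M$ all $G_n$ are five-colorable. Otherwise
$\chi(G_n)\ge6$ for every marking of $\M$ and all sufficiently large $n$, even if the points on
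$\partial\Omega$ are removed.
\end{theorem}

\begin{proof}
A five-coloring of $\N$ extends to the barycenters, so the first statement follows from
Lemma~\ref{lem:linear}. For the second, note that there are finitely many markings. We may thus assume
that one marking admits five-colorings for infinitely many $n$, and we have to five-color $\N$.

We first show that all macro tetrahedra are affine. Consider a tetrahedron $v_1v_2v_3v_4$ of $\N$ with
barycenter $o$. Let $K_i$ be the part that omits $v_i$, and let $ov_{\lambda(i)}$ be its marked edge
through $o$. For $\{i,j,k,l\}=\{1,2,3,4\}$, the parts $K_i$ and $K_j$ share the face $ov_kv_l$. In this
face $K_i$ marks $v_kv_l$ if $\lambda(i)=j$, and $ov_{\lambda(i)}$ otherwise. So the face is matched if
and only if
\begin{equation}\label{match}
\lambda(i)=\lambda(j)\qquad\text{or}\qquad(\lambda(i),\lambda(j))=(j,i).
\end{equation}
The slopes of an affine part generate a permutation group of order five. By Lemma~\ref{lem:prop}(a) this
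group is the same for all affine parts, and they agree on common edges. We identify the group with $\Z_5$
and write $c_j$ for the slope along $ov_j$ whenever this edge lies in an affine part.

Suppose that three parts, say $K_1,K_2,K_3$, are not affine. By Corollary~\ref{cor:rules}(i) they satisfy
(\ref{match}) in pairs. If $\lambda(1)=2$, then $\lambda(2)=1$, and the two pairs containing $K_3$ require
$\lambda(3)=2$ and $\lambda(3)=1$. This is impossible, so by symmetry $\lambda(1)=\lambda(2)=\lambda(3)=4$.
The part $K_4$ is affine, since otherwise the same argument would give $\lambda(1)=3$. By
Corollary~\ref{cor:rules}(ii), the fold edges of its three faces through $o$ are $v_1v_2$, $v_1v_3$ and
$v_2v_3$. Then $c_1+c_2=c_1+c_3=0$, so the slope along $v_2v_3$ vanishes, a contradiction.

Hence at least two parts, say $K_3$ and $K_4$, are affine. Suppose that $K_1$ is not.
Corollary~\ref{cor:rules}(ii), applied to the faces $ov_2v_3$ and $ov_2v_4$, gives
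\[
\begin{array}{ll}
\lambda(1)=2: & c_2=2c_3=2c_4,\\
\lambda(1)=3: & c_3=2c_2,\quad c_4=-c_2,\\
\lambda(1)=4: & c_4=2c_2,\quad c_3=-c_2 .
\end{array}
\]
In all cases $c_2=c_3+c_4$. If $K_2$ is not affine, then likewise $c_1=c_3+c_4$, and the slope along the
edge $v_1v_2$ of $K_3$ vanishes. If $K_2$ is affine, the same computation with $K_2$ in place of $K_3$
gives $c_3=c_2+c_4$, and so $c_4=0$. Both are impossible. Thus $K_1$, and by symmetry $K_2$, is affine.

The tetrahedra of $\M$ are connected through faces, and so are those around any edge. By
Lemma~\ref{lem:prop}(a), every directed macro edge now has a well-defined nonzero slope in one common group
$\Z_5$. The slopes add up to zero around every macro face. Since the domain is simply connected, they are
the differences of a $\Z_5$-valued function on the macro vertices. This function is a five-coloring of
$\M$, and hence of $\N$.
\end{proof}

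\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take the points $(i,i^2,i^3)$, $i=1,\dots,6$, and the tetrahedra
\[
1234,\quad 1245,\quad 1256,\quad 2345,\quad 2356,\quad 3456 .
\]
They are the projections of the lower facets of the cyclic polytope with vertices $(i,i^2,i^3,i^4)$, see
\cite{Ziegler}, so they form a mesh $\N$ of the convex hull of the six points. All fifteen pairs of vertices
are edges, so $\N$ is not five-colorable. Its Alfeld split has 24 tetrahedra, and Theorem~\ref{thm:split}
gives the lower bound. The vertices of the split are six-colorable, so Lemma~\ref{lem:linear} gives a marking
with equality.
\end{proof}

\subsection{A compatible marking}

Without mismatched faces a different obstruction is needed. The following lemma is a special case of Fisk's
observation \cite{Fisk73} that if a four-colored triangulation of the two-sphere has exactly two vertices of
odd degree, they have the same color. We include a direct proof.

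\begin{lemma}\label{lem:line}
Let an interior macro edge $aa'$ lie in exactly three tetrahedra and be marked in each of them. Then every
five-coloring of $G_n$ alternates between two colors along $aa'$.
\end{lemma}

\begin{proof}
Let $b_1b_2b_3$ be the link of $aa'$, and let $x$ be a grid point inside the edge. Put
\begin{gather*}
x^\pm=x\pm(e_{a'}-e_a),\qquad y_j^-=x-e_{a'}+e_{b_j},\qquad y_j^+=x-e_a+e_{b_j},\\
z_{jl}=x-e_a-e_{a'}+e_{b_j}+e_{b_l}\quad (j\ne l).
\end{gather*}
For each sign, the points $x,x^\pm,y_1^\pm,y_2^\pm,y_3^\pm$ are pairwise adjacent. Name the colors so that $x$,
$y_j^-$ and $x^-$ have the colors $0$, $j$ and $4$. If $x^+$ does not have color 4, then some $y_j^+$ does, say
$y_1^+$. For $l=2,3$, the cycle $y_1^-y_l^-y_l^+y_1^+$ lies in the common neighborhood of the adjacent points $x$
and $z_{1l}$, so it carries at most three colors. These are $1$, $l$ and $4$, which leaves the color 1 for
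$y_l^+$. But $y_2^+$ and $y_3^+$ are adjacent. Hence $x^+$ and $x^-$ have the same color.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $a_1,\dots,a_5$ be the vertices of a regular simplex in $\R^4$ centered at the origin, let $b_i=-a_i$, and let
$P$ be the convex hull of these ten points. A linear functional is described by its values $z_i$ at the $a_i$. The
polar of $P$ is therefore $\{z\in[-1,1]^5:\sum_iz_i=0\}$, whose vertices are the permutations of $(1,1,-1,-1,0)$.
So the facets of $P$ are the 30 tetrahedra $a_ia_jb_kb_l$ with four different indices. The Schlegel diagram
\cite{Ziegler} based at the facet $a_1a_2b_3b_4$ is a mesh of a tetrahedron. It consists of the other 29 facets and
contains all triangles of $P$. We mark the edges $a_ia_j$ and $b_kb_l$, which is a compatible marking.

Suppose that $G_n$ has a five-coloring, where $n\ge2$. Lemma~\ref{lem:line} applies to the nine edges $a_ia_j$ other
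than $a_1a_2$. As $n$ is even, all $a_i$ have the same color. Moreover, on each of the nine edges the grid points next
to the two ends have the same color. We assign this color to the edge, so that at most four colors are assigned.

Fix $i$ and write $[v]=(n-1)e_{a_i}+e_v$. The point $a_i$ and the four points $[b_l]$, $l\ne i$, are pairwise adjacent
and use all five colors. For $j\ne i$, the point $[a_j]$ is adjacent to $a_i$ and to the three points $[b_l]$ with
$l\ne i,j$, so it has the color of $[b_j]$. Thus edges that meet at $a_i$ are assigned different colors. On five
vertices each color can then be assigned to at most two edges. This accounts for at most eight of the nine edges, a
contradiction.
\end{proof}

This proof uses points on $\partial\Omega$. For Dirichlet problems one can surround the mesh by the 14 tetrahedra that
lie between two opposite facets in a Schlegel diagram of the four-dimensional cross-polytope. Give each new vertex the
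letter, $a$ or $b$, of its antipode, and mark the edges between equal letters. The marking remains compatible, and all
points used above become interior points.

\section{Conclusions}

The four-color smoother cannot in general be replaced by a five-color smoother on a whole semi-structured mesh. On a mesh
of 24 tetrahedra this fails on all sufficiently fine levels for every numbering of the macro tetrahedra. The threshold $n_0$
produced by the proof is large, because the patches in Lemma~\ref{lem:prop}(a) shrink by a constant factor per layer, and we
have not optimized it. For compatible markings the lower bound holds from the first refinement on. From the third refinement
on it is attained by an explicit pattern, which agrees with the four-color pattern away from a bounded number of planes per
macro tetrahedron. These results concern the number of parallel stages. We make no statement about convergence factors.

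We have not proved that six colors suffice for markings that are not compatible. A bound independent of the mesh is easy for
$n\ge4$. The points on the macro edges can be colored first with five colors, using a four-coloring of each vertex link. All
other points have at most 14 neighbors, so 15 colors are enough. The exact worst case between 6 and 15 remains open.

\end{document}
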